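\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{geometry}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{expl}[thm]{Example}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\lt}{\mathbin{\triangleleft}}
\newcommand{\sm}{\stackrel{-}{\smile}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\pf}{\noindent{\bf Proof:} }

\begin{document}

\title{On the Classification of the Symmetric Extensions of Max-Times Convexity: Helly Numbers and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several inequivalent notions extend Max-Times convexity from the nonnegative orthant to $\Real^n$. Briec \cite{b25} recently showed that the limit polytopes of $\mathbb B$-convexity need not be convex in the idempotent symmetric sense. We determine which sets a well-behaved extension can contain. Consider any class of compact sets that is closed under products, intersections and coordinate projections and admits four basic constraints. Its Helly number in $\Real^n$ is $n+1$ for all $n$, or $2n+1$ for all $n$, or at least $2^n$ for all $n$. The first case occurs exactly when all its members are idempotent symmetric convex. The second leads to a new notion, majority convexity, whose closed sets are described by tropical inequalities with at most two signed terms. The same operations govern computation. When finitely many sets definable in the idempotent symmetric algebra are added to the basic constraints, feasibility is polynomial-time equivalent to mean payoff games if these sets are stable under left sum and majority, and it is NP-complete otherwise. All $\mathbb B$-convex constraints fall on the tractable side, while one limit triangle suffices for NP-completeness.
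\end{abstract}

{\bf AMS:} 52A01, 52A35, 14T10, 68Q25

\section{Introduction}

Max-Times convexity is the multiplicative form of tropical convexity on $\Real_+^n$. Briec and Horvath \cite{bh} obtained it as a limit of linear convexities. Their limit, called $\mathbb B$-convexity, makes sense on all of $\Real^n$. An algebraic theory outside the orthant must say what the sum of two opposite numbers is, and several answers have been given. Briec \cite{b15} lets the numbers cancel. This gives a non-associative operation $\boxplus$ and a two-point notion, idempotent symmetric convexity. Loho and V\'egh \cite{lv} let the sum be an interval, which gives TO-convexity. Loho and Skomra \cite{ls} start from closed halfspaces, which gives TC-convexity.

In \cite{b25}, Briec describes the limit polytopes by a multiary form of $\boxplus$. He also shows that these polytopes, which are idempotent symmetric convex in the plane and in each orthant, can lose this property in dimension three. This raises a general question. If one starts from the plane and the orthant, which further sets can be admitted without losing the benefits of convexity? We answer it for two of these benefits, Helly's theorem and the tractability of feasibility problems.

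The first result, Theorem \ref{class}, concerns classes of compact sets that are closed under products, intersections and coordinate projections and that admit four basic constraints, taken from the plane and the orthant. No convexity is assumed. The Helly number of such a class is $n+1$, or $2n+1$, or between $2^n$ and $(n+1)2^n$, or infinite, and each case has an algebraic description. In particular, idempotent symmetric convexity is the unique largest theory of this kind in which the classical Helly theorem holds. There is also a unique largest theory with a subexponential Helly number. We call it majority convexity and give an exact external representation of its closed sets.

The second result, Theorem \ref{dicho}, is a complexity dichotomy. On the orthant, tropical linear feasibility is equivalent to mean payoff games \cite{agg}. With signs, open halfspaces are tied to the same problem by a Farkas lemma, whereas closed halfspaces encode Boolean satisfiability \cite{lv,ls}. We locate the frontier between these situations, for arbitrary definable constraints, closed or not. The tractable case rests on an exact lifting of a signed system in $n$ variables to a nonnegative system in $O(n^2)$ variables.

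The closest earlier results concern the maximum and the median for the usual order. Jeavons and Cooper \cite{jc} treated max-closed constraints on finite domains, and Bodirsky and Mamino proved maximality theorems for max-closed \cite{bm1} and median-closed \cite{bm2} semilinear constraints. The first class excludes the relation $y=-x$ and the second excludes $z=\max\{x,y\}$ on the orthant. Ours contains both. We borrow the left sum from \cite{ls} and the treatment of majority operations from \cite{bp}. The lifting is inspired by peek arc consistency \cite{bc}. Other borrowed arguments are credited where they appear.

Section 2 introduces the operations and the classes to be studied. Section 3 develops majority convexity. The classification is proved in Section 4, and the lifting and the dichotomy in Section 5.

\section{Idempotent Symmetric Operations and Convex Structures}

\subsection{Limit Convexities}

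Let $[n]=\{1,\dots,n\}$. The modulus $|x|$, the maximum $x\vee y$, the order and all the operations below are taken coordinatewise.

For $p\in\mathbb N$ put $\phi_p(x)=(x_1^{2p+1},\dots,x_n^{2p+1})$. For a finite set $A\subset\Real^n$, let $Co^p(A)=\phi_p^{-1}(Co(\phi_p(A)))$, where $Co$ is the usual convex hull. The limit polytope $Co^\infty(A)$ is the upper Painlev\'e-Kuratowski limit of these sets. A set is {\bf $\mathbb B$-convex} if it contains $Co^\infty(A)$ for each of its finite subsets $A$.

We use three operations on $\Real$. When $|\lambda|\neq|\mu|$, each returns the argument of larger modulus. When $|\lambda|=|\mu|$, they are given by
\[
\lambda\boxplus\mu=\tfrac12(\lambda+\mu),\qquad \lambda\sm\mu=\min\{\lambda,\mu\},\qquad \lambda\lt\mu=\lambda .
\]
The operation $\boxplus$ is commutative, is nondecreasing in each argument, and commutes with multiplication by real numbers. A set $C$ is {\bf idempotent symmetric convex} if $x\boxplus ty\in C$ for all $x,y\in C$ and $t\in[0,1]$. On $\Real^n_+$ this is Max-Times convexity. Every $\mathbb B$-convex set is idempotent symmetric convex \cite{b15,b25}. The operation $\sm$ is lower semicontinuous and defines the lower halfspaces of \cite{b25}.

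\subsection{Left Sum and Majority}

The {\bf left sum} $\lt$ is associative: a left sum of numbers is its first term of maximal modulus. If $|x|=|y|=|z|$, then in each coordinate at least two of the three vectors agree. Let $\maj(x,y,z)$ be the vector of these values. In the multiary notation of \cite{b25}, $x\lt y$ and $\maj(x,y,z)$ are the ternary sums $x\boxplus x\boxplus y$ and $x\boxplus y\boxplus z$.

\begin{defn}
A set $C\subset\Real^n$ is {\bf left stable} if $x\lt y\in C$ for all $x,y\in C$. It is {\bf left convex} if $x\lt ty\in C$ and $ty\lt x\in C$ for all $x,y\in C$ and $t\in[0,1]$. A left stable (left convex) set is {\bf majority stable} ({\bf majority convex}) if $\maj(x,y,z)\in C$ whenever $x,y,z\in C$ and $|x|=|y|=|z|$.
\end{defn}

We have $x\lt ty=x\boxplus(x\boxplus ty)$, $ty\lt x=(x\boxplus ty)\boxplus ty$ and $\maj(x,y,z)=(x\boxplus y)\lt z$. Hence
\[
\mathbb B\text{-convex}\ \Rightarrow\ \text{idempotent symmetric convex}\ \Rightarrow\ \text{majority convex}\ \Rightarrow\ \text{left convex}.
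\]
The last two implications are strict, as shown respectively by $\{-1,1\}$ and by
\[
E=\{(-1,1,1),\,(1,-1,1),\,(1,1,-1)\}.
\]

\subsection{Basic Constraints and Structures}

Consider the planar set
\[
Z=\{(s,1):0\le s\le1\}\cup\{(1,y):|y|\le1\}\cup\{(s,-s):s\ge1\}.
\]
It is the limit of the generalized half-lines $s^{2p+1}+y^{2p+1}=1$, $s\geq 0$. The {\bf basic constraints} on real variables are the following, with $a,b,c\in\Real$:
\begin{equation}\label{basic}
x=c;\qquad ax\le by;\qquad x,y\ge0\ \text{ and }\ z=x\vee y;\qquad (s,y)\in Z.
\end{equation}
The first two are convex for every operator $Co^p$, and the third is the addition of the Max-Times semiring.

Let $\Gamma$ be a family of subsets of the spaces $\Real^k$. A {\bf $\Gamma$-system} is a finite list of constraints, each of which is basic or has the form $(x_{i_1},\dots,x_{i_k})\in S$ with $S\in\Gamma$. We say that $\Gamma$ {\bf defines} $G$ if there is a $\Gamma$-system whose solution set is bounded and projects onto $G$ when some variables are dropped.

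\begin{defn}
A {\bf structure} is a family $\mathcal C$ of compact sets which contains every set that it defines. Its {\bf Helly number} $h(n)$ is the least $h$, possibly infinite, such that every finite family of members of $\mathcal C$ in $\Real^n$ with empty intersection has a subfamily of at most $h$ sets with empty intersection.
\end{defn}

Equivalently, a structure contains the intersections of the sets \eqref{basic} with boxes and is closed under products, finite intersections, permutations of coordinates and coordinate projections. Every family of compact sets generates a smallest structure.

\begin{lem}\label{inherit}
The basic constraints are idempotent symmetric convex. If all members of $\Gamma$ are idempotent symmetric convex, then so is every set defined by $\Gamma$. The same holds for majority convexity and for left convexity.
\end{lem}
\pf The first three constraints are handled by the properties of $\boxplus$ recalled above. Let $v\in Z$ and $w\in tZ$ with $t\in[0,1]$, and put $s=\max\{\|v\|_\infty,\|w\|_\infty\}$. If $s>1$, each of $v,w$ that has norm $s$ equals $(s,-s)$, so $v\boxplus w=(s,-s)$. Otherwise $v\boxplus w\in[0,1]\times[-1,1]$, and we are done if its first coordinate is $1$. If it is not, then $v_2=1$ and $w_2\ge-w_1>-1$, so its second coordinate is $1$.

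The three properties clearly pass to products, intersections and projections, except possibly for closure under $\maj$ after a projection. Suppose that the projections of $x,y,z$ have equal moduli. Then $x\lt y\lt z$, $y\lt x\lt z$ and $z\lt x\lt y$ have equal moduli and the same projections as $x,y,z$, and we apply $\maj$ to them. $\Box$

\section{Majority Convex Sets}

\subsection{Choosing Signs at Maximal Modulus}

The first lemma is the argument of Baker and Pixley \cite{bp}.

\begin{lem}\label{pairs}
Let $C$ be majority stable and let $x\in\Real^n$. Suppose that for all $i,k\in[n]$ some $y\in C$ satisfies $|y|=|x|$, $y_i=x_i$ and $y_k=x_k$. Then $x\in C$.
\end{lem}
\pf We show by induction on the size of $I\subset[n]$ that some point of $C$ of modulus $|x|$ agrees with $x$ on $I$. For at most two elements this is the hypothesis. If $I$ contains distinct elements $i_1,i_2,i_3$, take the majority of the points obtained for the three sets $I\setminus\{i_q\}$. $\Box$\\

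The elements of $L=\{\pm1,\dots,\pm n\}$ are called {\bf literals}. For $x\in\Real^n$ we put $x_{-i}=-x_i$. Consider a nonempty finite family $(y^j)$ in $\Real^n$, and let $u=\bigvee_j|y^j|$. Define
\[
\sigma^j_\ell=\mathrm{sgn}(y^j_\ell)\ \text{ if }|y^j_\ell|=u_{|\ell|},\qquad \sigma^j_\ell=0\ \text{ otherwise},
\]
and write $\sigma_\ell=(\sigma^j_\ell)_j$. Note that $\sigma_{-\ell}=-\sigma_\ell$.

A literal $\ell$ is {\bf attained} if $\sigma_\ell^j=1$ for some $j$. It is {\bf free} if both $\ell$ and $-\ell$ are attained. A {\bf selection} is a set $T$ consisting of exactly one literal from each pair of opposite free literals. It determines a vector $x(T)$ of modulus $u$, for which $x(T)_\ell>0$ exactly when $\ell\in T$, or $\ell$ is attained and not free.

\begin{lem}\label{round}
Let $C$ be a majority stable set which contains the left sum of the whole family $(y^j)$ in every order. Let $T$ be a selection such that $k\in T$ whenever $\ell\in T$, $k$ is free and $\sigma_\ell\le\sigma_k$. Then $x(T)\in C$.
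\end{lem}
\pf Let $x=x(T)$ and take literals $\ell,k$ with $x_\ell>0$ and $x_k>0$. Both are attained. If $\sigma_\ell+\sigma_k\le0$, then $-k$ and $-\ell$ are attained too. Thus $\ell,k\in T$, and $\sigma_\ell\le\sigma_{-k}$ gives $-k\in T$, a contradiction.

Up to exchanging $\ell$ and $k$, there is therefore a $j$ with $\sigma^j_\ell=1$ and $\sigma_k^j\ge0$. Form a left sum of the family that begins with $y^j$. If $\sigma^j_k=0$, let its second term be some $y^{j'}$ with $\sigma_k^{j'}=1$. This point of $C$ has modulus $u$. It agrees with $x$ in the coordinates $|\ell|$ and $|k|$, and wherever $u$ vanishes. Lemma \ref{pairs} applies. $\Box$\\

Selections will be obtained from the criterion for 2-satisfiability.

\begin{prop}[\cite{apt}]\label{twosat}
Consider a directed graph on the free literals in which $\ell\to k$ implies $-k\to-\ell$. There is a selection closed under the arcs, unless some literal $\ell$ has both a path to $-\ell$ and a path from $-\ell$.
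\end{prop}

\subsection{A Helly Theorem}

The weights in the next lemma come from the transportation problem behind the tropical Cramer rule; see \cite{rst}.

\begin{lem}\label{hall}
Let $M$ be a nonnegative matrix with $N$ rows and $N+1$ columns. There is $t\in[0,1]^{N+1}$ with $\max_jt_j=1$ and with the following property. If $J_\rho$ is the set of indices $j$ that maximize $t_jM_{\rho j}$, then the union of the sets $J_\rho$ over any $q\ge1$ distinct rows has at least $q+1$ elements.
\end{lem}
\pf Suppose first that $M$ is positive. Maximize $\sum f_{\rho j}\ln M_{\rho j}$ over the nonnegative matrices $f$ with row sums $N+1$ and column sums $N$. By linear programming duality there are numbers with $\alpha_\rho+\beta_j\ge\ln M_{\rho j}$, where equality holds on the support of an optimal $f$. Take $t_j$ proportional to $e^{-\beta_j}$. Then $f_{\rho j}>0$ implies $j\in J_\rho$. Any $q$ rows carry a total of $q(N+1)$, which cannot fit into $q$ columns.

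In general, add $\epsilon>0$ to every entry. Let $\epsilon\to0$ along a sequence on which the weights converge and the sets $J_\rho$ are constant. These sets are contained in the sets of maximizers for the limit. $\Box$

\begin{thm}\label{helly}
Let $C_1,\dots,C_r$ be majority convex subsets of $\Real^n$. If every subfamily of at most $2n+1$ sets has a common point, then all the sets have a common point.
\end{thm}
\pf Intersections of majority convex sets are majority convex, so the usual induction reduces the statement to $r=2n+2$. Choose $a^j\in\bigcap_{s\ne j}C_s$ for $j\in[r]$. Apply Lemma \ref{hall} to the matrix with one row of ones and, for each literal $\ell$, the row $(a^j_\ell\vee0)_j$. Put $y^j=t_ja^j$, and use the notation of Section 3.1 for this family.

If $\ell$ is attained, then $J_\ell=\{j:\sigma_\ell^j=1\}$, and this set has at least two elements. Removing one vector from the family therefore changes neither $u$ nor the attained literals. Likewise $t_j=1$ for at least two indices. Consider a left sum, in any order, of the vectors $y^j$ with $j\neq s$. It can be built from a term of weight $1$ by adding the other terms on the left and on the right. Hence it belongs to $C_s$.

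For free literals, draw an arc $\ell\to k$ with label $s$ if $\sigma^j_\ell\le\sigma^j_k$ for all $j\ne s$. If a selection $T$ is closed under all arcs, then Lemma \ref{round} gives $x(T)\in C_s$ for every $s$. By Proposition \ref{twosat}, it remains to exclude paths from some $\ell$ to $-\ell$ and back.

Suppose that such paths exist, and take a simple path $\ell=\ell_0\to\ell_1\to\dots\to-\ell$. Let $e$ be the least index such that $\ell_e=-\ell_c$ for some $c<e$. The first $e$ arcs involve exactly $e$ coordinates. If $j$ is not the label of one of these arcs, then
\begin{equation}\label{chain}
\sigma^j_\ell\le\sigma^j_{\ell_1}\le\dots\le\sigma^j_{\ell_e}=-\sigma^j_{\ell_c}\le-\sigma^j_\ell .
\end{equation}
A path from $-\ell$ to $\ell$ gives in the same way $e'$ arcs on $e'$ coordinates, and a chain like \eqref{chain} with $-\ell$ in place of $\ell$.

Let $Q$ be the set of all the coordinates involved, and let $q$ be its size. If $j$ is none of the labels of these $e+e'\le2q$ arcs, the two chains force $\sigma_\ell^j=0$, and then $\sigma^j_i=0$ for all $i\in Q$. So at most $2q$ indices $j$ have $\sigma^j_i\ne0$ for some $i\in Q$. But the $2q$ literals $\pm i$, $i\in Q$, are all attained, and Lemma \ref{hall} provides at least $2q+1$ such indices. This is a contradiction. $\Box$

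\subsection{External Representation}

With the convention $x_0=1$, a {\bf two-term inequality} is an inequality
\begin{equation}\label{twoterm}
ax_i\sm bx_k\ \le\ \max_{0\le j\le n}c_j|x_j|,\qquad 0\le i,k\le n,\quad a,b\in\Real,\quad c_j\ge0 .
\end{equation}
In \cite{b25}, closed $\mathbb B$-convex sets are represented by lower halfspaces, which in general are not even majority convex. The sets \eqref{twoterm} give a representation that has a converse.

\begin{thm}\label{ext}
A subset of $\Real^n$ is closed and majority convex if and only if it is the solution set of a family of two-term inequalities.
\end{thm}
\pf Consider the closed cone
\[
R=\{(p,q,r):r\ge0,\ p\sm q\le r\}=\{(p,q,r):r\ge0,\ \ p+q\le0\ \text{ or }\ |p|\vee|q|\le r\}.
\]
We check that it is stable under $\boxplus$. Take two of its points, and let $r$ be the larger of their third coordinates. If both pairs $(p,q)$ satisfy $p\le -q$, or both lie in $[-r,r]^2$, the same holds for their sum. Otherwise one pair lies in $[-r,r]^2$ and the other satisfies, say, $p<-r$ and $|q|\le|p|$. The sum then has first coordinate $p$ and second coordinate at most $|p|$. So $R$ is idempotent symmetric convex. The set \eqref{twoterm} is the preimage of $R$ under the continuous map $x\mapsto(ax_i,bx_k,\max_jc_j|x_j|)$, which commutes with the operations defining majority convexity. This proves one implication.

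Conversely, let $C$ be closed and majority convex, and let $z$ satisfy every two-term inequality that is valid on $C$. Multiplying the coordinates by nonzero numbers, we may assume $z\in\{0,1\}^n$. Regard all points as vectors of $\Real^{n+1}$ with $x_0=1$, and put $I=\{i\ge0:z_i=1\}$. The set $K=\{tx:t\in[0,1],\,x\in C\}$ is stable under $\lt$ and under multiplication by numbers in $[0,1]$. For $0<\epsilon<1$ let
\[
N_\epsilon(x)=\max_{j\in I}|x_j|\ \vee\ \max_{j\notin I}|x_j|/\epsilon .
\]
Since $C$ is closed, if $w^\epsilon\in K$, $N_\epsilon(w^\epsilon)\le1$ and $w^\epsilon_0>1-\epsilon$, then every cluster point of $w^\epsilon$ as $\epsilon\to0$ belongs to $C'=\{x\in C:|x|\le z\}$.

Let $i,k\in I$. The inequality $x_i\sm x_k\le(1-\epsilon)N_\epsilon(x)$ fails at $z$, so it fails at some $x\in C$. The point $y=x/N_\epsilon(x)$ lies in $K$, has $N_\epsilon(y)=1$, and satisfies $\alpha:=y_i\sm y_k>1-\epsilon$. We use this three times.

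$(i)$ For $i=k=0$, a cluster point of $y$ is a point $v^0\in C'$.

$(ii)$ For $i=k\neq0$, the vector $y\lt\alpha v^0$ has $k$-th coordinate $\alpha$ and $0$-th coordinate at least $\alpha$. A cluster point is a point $v^k\in C'$ with $v^k_k=1$.

$(iii)$ In general we have $y_i=\alpha$ and $-\alpha<y_k\le\alpha$, up to exchanging $i$ and $k$. The coordinates $i$ and $k$ of $y\lt\alpha v^k$ then both equal $\alpha$, and its $0$-th coordinate is at least $\alpha$. A cluster point is a point $w\in C'$ with $w_i=w_k=1$.

The left sum of $w$ followed by all the $v^j$, $j\in I$, lies in $C$, has modulus $z$, and agrees with $z$ at $i$ and $k$. By Lemma \ref{pairs}, $z\in C$. $\Box$

\section{Classification of the Structures}

\subsection{Obstructions}

We show that the failure of each convexity property defines a simple set. Let
\[
\Lambda=\{(r,s)\in[0,1]^2:r\vee s=1\}.
\]
For real numbers put $U(\alpha,\beta)=[-|\alpha|,|\alpha|]$ if $\alpha=-\beta$, and $U(\alpha,\beta)=\{\alpha\boxplus\beta\}$ otherwise. This is the interval sum used in \cite{lv}. For vectors, $U(a,b)$ is the product of the sets $U(a_i,b_i)$. We say that $a$ and $b$ {\bf cancel} if $a_i=-b_i\ne0$ for some $i$. If they do not, then $U(a,b)=\{a\lt b\}$.

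\begin{lem}\label{segment}
For $a,b\in\Real^n$, the basic constraints define $\{(r,s,x):(r,s)\in\Lambda,\ x\in U(ra,sb)\}$.
\end{lem}
\pf Let $s\in[0,1]$. If $\alpha=0$, the condition $y\in U(\alpha,s\beta)$ reads $y=s\beta$. If $\alpha\neq0$, it reads $y/\alpha=1\vee(s\beta/\alpha)$ when $\alpha\beta\ge0$, and $(s|\beta/\alpha|,y/\alpha)\in Z$ when $\alpha\beta<0$. For $(r,s)\in\Lambda$, the set $U(r\alpha,s\beta)$ equals $U(\alpha,s\beta)$ if $|\alpha|<|\beta|$, equals $U(r\alpha,\beta)$ if $|\alpha|>|\beta|$, and equals the intersection of these two sets if $|\alpha|=|\beta|$. Apply this to each coordinate. $\Box$\\

Thus, for $a,b\in S$, the set $S$ defines
\[
G(a,b)=\{(r,s)\in\Lambda:S\cap U(ra,sb)\ne\emptyset\},
\]
which contains $(1,0)$ and $(0,1)$.

\begin{prop}\label{obst}
Let $S\subset\Real^n$.

$(a)$ If $S$ is not left stable, it defines a subset of $\Lambda$ that contains $(1,0)$ and $(0,1)$ but not $(1,1)$.

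$(b)$ If $S$ is left stable but not majority stable, it defines $E$.

$(c)$ If $S$ is compact and not left convex, there is $\rho\in[0,1[$ such that $S$ defines every nonempty finite subset of $]\rho,1]$.

$(d)$ If $S$ is compact and left convex but not idempotent symmetric convex, it defines $\{-1,1\}$.
\end{prop}
\pf $(a)$ If $a\lt b\notin S$ for some $a,b\in S$ that do not cancel, take $G(a,b)$. Suppose that there is no such pair. Choose $a,b\in S$ with $a\lt b\notin S$, and let $D=\{i:a_i=-b_i\ne0\}$. Let $G$ be the set of $(r,s)\in\Lambda$ for which there exist $\theta\in[-1,1]$ and
\[
x\in S\cap U(ra,sb),\quad x'\in S\cap U(sa,rb),\quad\text{with } x_i=\theta a_i\text{ and } x'_i=-\theta a_i\text{ for }i\in D.
\]
The choices $(x,x')=(a,b)$ and $(b,a)$ show that $G$ contains $(1,0)$ and $(0,1)$. Suppose that $(1,1)\in G$. One of $x,x'$, call it $y$, equals $|\theta|a$ on $D$ and $a\lt b$ elsewhere. Then $a$ and $y$ do not cancel, so $a\lt b=a\lt y\in S$, a contradiction.

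$(b)$ Choose $x^1,x^2,x^3\in S$ of equal moduli with $w=\maj(x^1,x^2,x^3)\notin S$. For each $i$, at most one $k$ satisfies $x^k_i\ne w_i$. For $\theta\in\Real^3$ put $v(\theta)_i=\theta_kw_i$ if there is such a $k$, and $v(\theta)_i=w_i$ otherwise. Then $S$ defines
\[
S'=\{\theta\in[-1,1]^3:\ v(\theta)\in S,\ \ \theta_j+\theta_k\ge0\text{ for }j\ne k\}.
\]
This set is left stable, because $v$ commutes with $\lt$, and $S'\cap\{-1,1\}^3=E$. Suppose that for each $k$ it contains a point with $\theta_k=1$ and with no coordinate equal to $-1$. The left sum of these three points is $(1,1,1)$, which is not in $S'$. So for some $k$, say $k=3$, there is no such point. Then $\{s:(s,-s,1)\in S'\}=\{-1,1\}$. Hence $S$ defines $\{-1,1\}$, and therefore $E$.

$(c)$ Choose $a,b\in S$ and $t\in\,]0,1]$ such that $a\lt tb$ or $tb\lt a$ is outside $S$. These two points are the one-sided limits of $ra\boxplus sb$ as $(r,s)$ tends to $(1,t)$ along $\Lambda$. The vectors $ra$ and $sb$ cancel for only finitely many $(r,s)\in\Lambda$, and $S$ is closed. Hence $G(a,b)\ne\Lambda$.

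The set $G(a,b)$ is compact. After exchanging $a$ and $b$ if necessary, it therefore misses a point $(1,t_0)$ with $0<t_0<1$. Its projection on the second coordinate is compact and contains $0$ and $1$ but not $t_0$. Keep the two endpoints of the gap around $t_0$ and rescale. This defines $\{\rho,1\}$ for some $\rho\in[0,1[$. Taking the maximum with a constant and rescaling, we define $\{p,q\}$ whenever $\rho<p\le q\le1$. Finally, a finite set $F\subset\,]\rho,1]$ with least element $p$ is the set of values of $\bigvee_{q\in F}y_q$ under the constraints $y_q\in\{p,q\}$.

$(d)$ Choose $a,b\in S$ and $t\in[0,1]$ with $a\boxplus tb\notin S$. Put $v(\theta)_i=\theta a_i$ if $a_i=-tb_i$, and $v(\theta)_i=a_i\boxplus tb_i$ otherwise. Then $v(1)=a\lt tb$, $v(-1)=tb\lt a$ and $v(0)=a\boxplus tb$. So $S$ defines the compact symmetric set $\{\theta\in[-1,1]:v(\theta),v(-\theta)\in S\}$, which contains $1$ but not $0$. If $\delta$ is its least positive element, its intersection with $[-\delta,\delta]$ is $\{-\delta,\delta\}$. It remains to rescale. $\Box$

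\subsection{The Four Types}

A nonempty compact set is called acyclic if it has the rational \v{C}ech cohomology of a point. We use two classical theorems. By the Vietoris-Begle theorem \cite{span}, a continuous surjection between compact metric spaces with acyclic fibers induces an isomorphism in cohomology. By Helly's topological theorem \cite{helly}, a finite family of compact subsets of $\Real^n$ whose nonempty intersections are all acyclic has a common point as soon as every subfamily of at most $n+1$ sets has one. The next lemma is of a kind familiar in approximation theory; compare \cite{brown}.

\begin{lem}\label{acyclic}
Every nonempty compact idempotent symmetric convex set $C\subset\Real^n$ is acyclic.
\end{lem}
\pf Let $n=1$ and take $x,y\in C$ with $|x|\le|y|$. If $xy\ge0$, the points $x\boxplus ty$ fill the interval between $x$ and $y$. If $xy<0$, one of these points is $0$, and we apply the first case twice. So $C$ is an interval. For $n>1$, project $C$ on the first coordinate. The image is an interval, and the fibers are acyclic by induction. $\Box$

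\begin{thm}\label{class}
Every structure is of exactly one of the following types, and the stated conclusion holds for all $n\ge1$.
\begin{itemize}
\item[{\rm I.}] All members are idempotent symmetric convex. Then $h(n)=n+1$.
\item[{\rm II.}] All members are majority convex, but not all are idempotent symmetric convex. Then $h(n)=2n+1$.
\item[{\rm III.}] All members are left convex, but not all are majority convex. Then $2^n\le h(n)\le(n+1)2^n$.
\item[{\rm IV.}] Some member is not left convex. Then $h(n)=\infty$.
\end{itemize}
\end{thm}
\pf I. Lemma \ref{acyclic} and Helly's topological theorem give $h(n)\le n+1$. For equality, consider the $n+1$ subsets of $[0,1]^n$ given by $x_1=0,\dots,x_n=0$ and by $\max_ix_i=1$.

II. The upper bound is Theorem \ref{helly}. By Proposition \ref{obst}$(d)$, the structure contains $\{-1,1\}^n$. Write $x_{n+1}=-x_1$, and add the $2n$ subsets of $[-1,1]^n$ given by $x_i\le x_{i+1}$ and by $x_i\ge x_{i+1}$, for $i\in[n]$. These inequalities force $x=0$, so the $2n+1$ sets have no common point. If $\{-1,1\}^n$ is omitted, $0$ is a common point. If $x_i\le x_{i+1}$ is omitted, take the vector with first $i$ coordinates $1$ and the others $-1$. If $x_i\ge x_{i+1}$ is omitted, take its opposite. So $h(n)\ge2n+1$.

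III. By Proposition \ref{obst}$(b)$, the structure contains $E$. This is the one-in-three relation, which defines every subset of $\{-1,1\}^n$ by Schaefer's theorem \cite{sch}. The sets $\{-1,1\}^n\setminus\{v\}$ show that $h(n)\ge2^n$. On the other hand, the trace of a left convex set on a closed orthant is idempotent symmetric convex, since no cancellation occurs there. If a finite family has empty intersection, then for each of the $2^n$ orthants some $n+1$ or fewer of its members have no common point in that orthant. This gives the upper bound.

IV. By Proposition \ref{obst}$(c)$, the structure contains the sets $F\setminus\{q\}$, $q\in F$, for arbitrarily large finite sets $F\subset\Real$. Take their products with a point of $\Real^{n-1}$. $\Box$

\subsection{Consequences and Examples}

By Lemma \ref{inherit}, the type of a structure can be read from any generating family. All four types occur, with generators $[-1,1]$, $\{-1,1\}$, $E$ and $\{0,1\}$. The compact idempotent symmetric convex sets form the largest structure of type I. The compact majority convex sets form the largest structure with $h(3)<8$, and also the largest one with a subexponential Helly number.

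\begin{cor}
For a structure, the following are equivalent: $(a)$ all members are idempotent symmetric convex; $(b)$ $h(n)=n+1$ for some $n$; $(c)$ all members are connected; $(d)$ every continuous map of a nonempty member into itself has a fixed point.
\end{cor}
\pf A structure of type II or III contains $\{-1,1\}$, so $h(n)\ge2n+1$ by the example in the proof above. A structure of type IV contains a two-point set and has $h(n)=\infty$. Hence each of $(b)$, $(c)$, $(d)$ implies $(a)$. We have seen that $(a)$ implies $(b)$ and $(c)$.

For $(d)$, extend $f:C\to C$ to a continuous map $g$ of a cube containing $C$ into itself. Let $P(y)$ be the set of points of $C$ nearest to $y$ for $\|\cdot\|_\infty$. It is the intersection of $C$ with a box, so it is acyclic. An upper semicontinuous map of a cube into itself with compact acyclic values has a fixed point \cite{em}. Thus $x\in P(g(x))$ for some $x$. Then $x\in C$ and $P(g(x))=\{f(x)\}$. $\Box$

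\begin{expl}\label{tri}{\rm
Let $A=\{(1,-1,0),(0,1,-1),(-1,0,1)\}$. We claim that
\[
Co^\infty(A)=\{x\in[-1,1]^3:\ \max_ix_i=-\min_ix_i\}.
\]
Put $q=2p+1$. We have $\phi_p(A)=A$, and $Co(A)$ is a neighborhood of $0$ in the plane $\sum_i x_i=0$. If $\sum_i x_i^q=0$, then $\max_i x_i$ and $-\min_i x_i$ differ by a factor of at most $2^{1/q}$. This gives one inclusion. For the other, it suffices by symmetry to treat $(r,s,-r)$ with $0\le s\le r\le1$. This point is the limit of $\phi_p^{-1}(\delta(r^q,s^q,-r^q-s^q))\in Co^p(A)$, for a small fixed $\delta>0$.

So $Co^\infty(A)$ contains $E$ but not $(1,1,1)$, and it is not majority stable. The same is true of the lower halfspace $x_1\sm x_2\sm x_3\le0$. A structure that contains all limit polytopes, or all compact TC-convex sets, therefore has $h(n)\ge2^n$. In contrast, TO-convex sets are idempotent symmetric convex, since $x\boxplus ty\in U(x,ty)$. The compact ones generate a structure of type I.}
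\end{expl}

\section{From Signed Systems to Mean Payoff Games}

In this section the sets need not be closed, bounded or convex.

\subsection{An Exact Lifting to the Orthant}

For $I\subset[n]$ and $y\in\Real^I$, let $\iota(y)=(y_\ell\vee0)_{\ell\in\pm I}$ be the vector of positive and negative parts. For $C\subset\Real^I$, let $\widehat C$ be the set of maxima of nonempty finite subsets of $\iota(C)$. The sets $\widehat C$ and $\widehat C\cup\{0\}$ are stable under $\vee$. In a vector $g\in\Real_+^L$, the entries $g_\ell$ and $g_{-\ell}$ are independent coordinates.

\begin{thm}\label{lift}
For $s\in[r]$, let $I_s\subset[n]$ and let $C_s\subset\Real^{I_s}$ be majority stable. The system $x_{I_s}\in C_s$, $s\in[r]$, has a solution if and only if there are vectors $g$ and $g^\ell$, $\ell\in L$, in $\Real_+^L$ such that for all $s$ and $\ell$
\begin{equation}\label{lifted}
g_{\pm I_s}\in\widehat C_s,\qquad g^\ell_{\pm I_s}\in\widehat C_s\cup\{0\},\qquad g^\ell\le g,\qquad g^\ell_\ell=g_\ell,\qquad g^\ell_{-\ell}=0 .
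\end{equation}
\end{thm}
\pf Given a solution $x$, take $g=\iota(x)$. Put $g^\ell=g$ if $x_\ell>0$, and $g^\ell=0$ otherwise.

Conversely, assume \eqref{lifted} and put $u_i=g_i\vee g_{-i}$. For each $s$, write $g_{\pm I_s}$ and every nonzero $g^\ell_{\pm I_s}$ as a maximum of vectors $\iota(y)$ with $y\in C_s$. Let $Y_s$ be the finite family of all the points used. Its left sums lie in $C_s$. Since $g^\ell\le g$, the maximum of $\iota(Y_s)$ is $g_{\pm I_s}$. So the maximal modulus of $Y_s$ is $u_{I_s}$, and a literal $k\in\pm I_s$ is attained in $Y_s$ exactly when $g_k=u_{|k|}>0$. This condition does not depend on $s$, and we use it to define the attained and the free literals on all of $L$.

For free literals, draw an arc $k\to k'$ if, for some $s$, both lie in $\pm I_s$ and $\sigma_k\le\sigma_{k'}$ in the family $Y_s$. Fix a free literal $\ell$, and let $P$ be the set of free literals $k$ with $g^\ell_k=u_{|k|}$. By \eqref{lifted}, $\ell\in P$ and $-\ell\notin P$.

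We claim that $P$ is closed under the arcs. Let $k\in P$ and let $k\to k'$ come from $Y_s$. One of the points $y^j$ used for $g^\ell_{\pm I_s}$ has $\sigma_k^j=1$. Then $\sigma^j_{k'}=1$, so $g^\ell_{k'}=u_{|k'|}$, as claimed.

Hence there is no path from $\ell$ to $-\ell$. Proposition \ref{twosat} gives a selection $T$ closed under the arcs. By Lemma \ref{round}, $x(T)_{I_s}\in C_s$ for every $s$. $\Box$

\subsection{Elementary Sets}

As is usual in tropical computation, a number is encoded by its sign and its logarithm. Let $\mathbb D=\{0\}\cup\{\pm2^e:e\in\mathbb Q\}$, where $e$ is written as a fraction in binary. A subset of $\Real^k$ is {\bf elementary} if it is a finite Boolean combination of inequalities $ax_i\le bx_j$, with $a,b\in\mathbb D$, $0\le i,j\le k$ and $x_0=1$.

By Fourier-Motzkin elimination, projections of elementary sets are elementary. The graphs of $\boxplus$, $\sm$, $\lt$, $\vee$ and $\maj$ are elementary. So every set described by a first-order formula in these operations, the order, and constants and scalar multiples from $\mathbb D$ is elementary. A nonempty elementary set has a point with coordinates in $\mathbb D$: once the signs are fixed, it is described by rational linear inequalities between logarithms.

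Let MPG be the problem of deciding whether a given position of a mean payoff game with binary weights has nonnegative value. Akian, Gaubert and Guterman \cite{agg} proved that MPG is polynomial-time equivalent to the nonemptiness of tropical polyhedra. In our notation this is the solvability of systems
\begin{equation}\label{trop}
x\in\Real_+^{N+1},\quad x_0=1,\quad\text{and finitely many inequalities }\ x_i\le\max_jc_jx_j,\quad 0\le c_j\in\mathbb D .
\end{equation}

Below, $\prec$ stands for $<$ or $\le$, and all coefficients are nonnegative elements of $\mathbb D$. A {\bf clause} is a disjunction of terms $x_i\prec cx_j$, all with the same index $i$, and of {\bf thresholds} $d\prec x_j$. It is {\bf pure} if it has no threshold. The solution set of a pure clause is stable under $\vee$, as one sees by using the term satisfied by the solution with the larger $x_i$. The next lemma adapts the Horn normal form of \cite{bm1}.

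\begin{lem}\label{horn}
An elementary set $K\subset\Real_+^k$ which is stable under $\vee$ is the solution set in $\Real^k_+$ of finitely many clauses.
\end{lem}
\pf For $i\in[k]$, let $V_i$ be the set of $z\in\Real_+^k$ such that no $x\in K$ satisfies $x\le z$ and $x_i=z_i$. By stability under $\vee$, the union of the $V_i$ is $\Real_+^k\setminus K$. Each $V_i$ is elementary. It is thus a finite union of sets $D$, each given by a conjunction of inequalities $az_j\prec bz_l$ with $a,b\ge0$. Put
\[
D'=\{x\in\Real_+^k:\ x\le z\text{ and }x_i=z_i\text{ for some }z\in D\}.
\]
Then $D\subset D'\subset V_i$. Substitute $x_i$ for $z_i$ and eliminate the other $z_j$ by the Fourier-Motzkin method. The resulting inequalities have the same form, and the variables $x_j$ with $j\notin\{0,i\}$ occur only on their smaller sides. The larger side of each is therefore a constant or a multiple of $x_i$. The negation of their conjunction is a clause, unless it is identically true. These clauses, for all $i$ and $D$, describe $K$. $\Box$\\

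Strict tropical inequalities were reduced to games in \cite{afgkl}. We include a direct argument, together with the treatment of thresholds.

\begin{lem}\label{solve}
The solvability in $\Real_+^N$ of a finite list of clauses can be decided in polynomial time with an oracle for {\rm MPG}.
\end{lem}
\pf Suppose first that all clauses are pure. Raising the variables to a common power, we may assume that the exponents of the nonzero coefficients are integers of modulus at most $W$. Delete the terms $x_i<0$, and reject if a clause is empty. Put $\epsilon=1/(N+1)$ and $\eta=2^{-(N+1)(W+1)}$. Let $c'=c$ for a weak term $x_i\le cx_j$, and $c'=2^{-\epsilon}c$ for a strict term. Replace each clause by $x_i\le\max c'x_j$, where the maximum runs over its terms. If all its terms are strict, add $\eta x_0\le\max c'x_j$. We obtain a system of the form \eqref{trop}.

A solution of the new system satisfies each clause. Indeed, if the maximum is positive, a term that attains it holds. If the maximum is zero, then $x_i=0$ and the clause has a weak term, which holds.

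Conversely, take a solution of the clauses and choose a true term in each clause. Keep the zero coordinates at zero. The chosen terms with $x_i>0$ are difference constraints between the logarithms of the positive coordinates. Every cycle of these constraints has nonnegative integer weight, and has weight at least $1$ if it contains a strict term. A simple cycle has at most $N+1$ arcs, so its weight stays nonnegative when $c$ is replaced by $c'$. Shortest paths then give a solution of the modified terms with the same support, with $x_0=1$, and with all positive coordinates at least $2^{-N(W+1)}$. Every chosen strict term has $c>0$ and $x_j>0$, hence $c'x_j\ge\eta$. So the new system is solvable.

Now allow thresholds. We maintain a set $F$ of thresholds that are false at every solution, starting from $F=\emptyset$. Let $\Sigma_F$ consist of the clauses all of whose thresholds lie in $F$, with these thresholds deleted. Every solution satisfies the pure system $\Sigma_F$, so we reject if $\Sigma_F$ is unsolvable.

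Otherwise, for each threshold $d\prec x_j$ of the list that is not in $F$, test whether it is compatible with $\Sigma_F$. This is again a pure system: introduce a variable $w$ with $w\prec x_j$, $w\le dx_0$ and, if $d>0$, $x_0\le d^{-1}w$. If a test fails, add the threshold to $F$ and repeat. If none fails, the maximum of the solutions found satisfies $\Sigma_F$ and all thresholds outside $F$. It therefore satisfies every clause. The number of tests is at most quadratic in the number of thresholds. $\Box$

\subsection{The Dichotomy}

For a fixed finite family $\Gamma$ of elementary sets, let $\mathrm{Feas}(\Gamma)$ be the problem of deciding whether a given $\Gamma$-system has a solution. The coefficients of the basic constraints lie in $\mathbb D$ and are part of the input.

\begin{thm}\label{dicho}
Let $\Gamma$ be a finite family of elementary sets.

$(a)$ If all members of $\Gamma$ are majority stable, then $\mathrm{Feas}(\Gamma)$ is equivalent to {\rm MPG} under polynomial-time Turing reductions. This holds in particular if they are $\mathbb B$-convex or idempotent symmetric convex.

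$(b)$ Otherwise $\mathrm{Feas}(\Gamma)$ is {\rm NP}-complete.
\end{thm}
\pf $(a)$ The systems \eqref{trop} can be written with basic constraints, so MPG reduces to $\mathrm{Feas}(\Gamma)$.

Conversely, take a $\Gamma$-system. By introducing copies of variables, we may assume that no variable is repeated within a constraint. All constraints are majority stable, so Theorem \ref{lift} replaces the system by \eqref{lifted}, which has polynomial size. If $C\subset\Real^k$, each point of $\widehat C$ is a maximum of at most $2k$ points of $\iota(C)$. Thus $\widehat C$ is elementary when $C$ is. Up to a rescaling of the coordinates, the constraints of \eqref{lifted} come from a fixed finite list of elementary sets that are stable under $\vee$. Lemma \ref{horn} converts this list into clauses once and for all, and Lemma \ref{solve} completes the reduction.

$(b)$ To see that the problem is in NP, guess the sign of each variable and the truth value of each inequality in the descriptions of the constraints. What remains is a system of strict and weak difference constraints between logarithms.

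Let $S\in\Gamma$ fail to be majority stable. The tuples of points chosen in the proofs of Proposition \ref{obst}$(a)$ and $(b)$ range over elementary sets, so they can be taken with coordinates in $\mathbb D$. The definitions constructed there are then fixed $\Gamma$-systems with coefficients in $\mathbb D$.

If $S$ is left stable, it defines $E$, and one-in-three satisfiability is NP-complete \cite{sch}. If not, let $G\subset\Lambda$ be given by Proposition \ref{obst}$(a)$. Exactly one coordinate of each point of $G$ equals $1$, and both cases occur. Given a Boolean formula in conjunctive normal form, impose $(r_v,r_{\neg v})\in G$ for each variable $v$. For each disjunction, require the maximum of the variables $r$ of its literals to be $1$. This system is solvable exactly when the formula is satisfiable. $\Box$\\

In case $(a)$ the problem lies in $\mathrm{NP}\cap\mathrm{coNP}$, because MPG does \cite{zp}. A deterministic quasi-polynomial algorithm for MPG is given in the preprint \cite{oai}, and strongly polynomial bounds are announced in \cite{spb}. Our proofs use neither. With a polynomial algorithm for MPG, Theorem \ref{dicho} becomes a dichotomy between P and NP-completeness.

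\begin{expl}{\rm
Let $\Gamma$ consist of the cone $R$ from the proof of Theorem \ref{ext} and the graph of $x\mapsto|x|$. Both are elementary and majority stable. Every finite system of two-term inequalities \eqref{twoterm} with coefficients in $\mathbb D$ can be written as a $\Gamma$-system of polynomial size, so it is no harder than a mean payoff game. Such systems express Max-Times polyhedra, sign changes, absolute values and 2-satisfiability together. Adding the single inequality $x_1\sm x_2\sm x_3\le0$, or the limit triangle of Example \ref{tri}, makes the problem NP-complete.}
\end{expl}

\end{document}
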